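# An All-or-Nothing Statistical Query Trade-off for Stable Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Heinemann, Livni, Eban, Elidan and Globerson studied threshold networks with $N$ weights that are stable, meaning that their average loss over a ball of weights of radius $1/L$ is small. They showed that a kernel SVM competes with such a network given $O(L^N)$ samples. Exhaustive search needs only polynomially many samples, but tries about $L^N$ networks. We determine what lies between these two methods in the statistical query model, for fixed $L>1$ and fixed accuracy, up to logarithmic factors in the exponents. We construct stable networks of polylogarithmic depth, with noiseless labels, for which even weak learning takes either $\exp(\tilde\Omega(N))$ queries or tolerance $\exp(-\tilde\Omega(\sqrt N))$. Analogous bounds hold for low-degree polynomial tests and for the norm needed by any kernel chosen from a fixed list. Conversely, an SVM learns every stable network from $\exp(O(\sqrt N))$ samples, and $\exp(\tilde O(\sqrt N))$ queries of correspondingly small tolerance suffice. In this model, then, more data gives essentially no speedup over exhaustive search until there is enough of it to run a kernel method.

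## 1 Introduction

Improper learning can make training easier at the price of more data [10, 24]. Heinemann et al. [18] applied this idea to finite deep networks. They integrate over all weights to obtain a kernel, and so replace network training by a convex problem. Their guarantee assumes a *stable* network: the $N$ weights lie in the unit ball, and the loss stays small on average under perturbations of radius $1/L$. Under this assumption $O(L^N)$ samples suffice.

The same assumption also supports a trivial method, which draws about $L^N$ random networks and tests them on a small sample. One would hope for a range of methods in between, where each increase in the sample buys a reduction in the search. Indeed, [18] suggests combining sampled weights with closed-form integration, and asks which assumptions permit both efficient training and small samples.

Here we show that stability gives no such range in the statistical query (SQ) model [20]. In this model the number of queries stands for running time, and tolerance $\tau$ stands for about $1/\tau^2$ samples. For fixed $L>1$ and fixed accuracy, the worst case over stable networks is as follows.

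| Tolerance | Number of queries |
|---|---|
| From a small constant down to $\exp(-\sqrt N/\mathrm{polylog}\,N)$ | $\exp(\tilde\Theta(N))$ |
| Below $\exp(-C\sqrt N\log N)$, for a large constant $C$ | At most $\exp(\tilde O(\sqrt N))$ |

Our main result is the lower bound in the first row. It holds with noiseless labels, and even when $L$ tends slowly to one.

Earlier constructions do not reach this bound. Parities of $d$ bits [4] and hidden-direction constructions [12, 13, 14] yield query bounds that are at most exponential in the input dimension $d$. Our bound is $\exp(\tilde\Omega(d^2))$ at tolerance $\exp(-\tilde\Omega(d))$. Quadratic forms over $\mathbb F_2$ have hardness of this kind [3, 17], but their direct implementation is not stable. In a network of width $d$, the perturbation adds noise of order $\sqrt{d/N}$ to a neuron, and only $O(N/d)$ weights can be that large. Storing $d^2$ secret bits in individually reliable weights therefore takes $N\gtrsim d^3$.

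To reach $N=\tilde O(d^2)$, we hide the secret in a dense rotation whose individual entries are far below the noise level. Many first-layer neurons are then unreliable on a typical input. We draw the input so that their ideal outputs form a Reed–Solomon codeword, and let the upper layers decode. The same code makes every small set of these ideal outputs uniformly distributed, which prevents a learner from finding the rotation piece by piece. The main estimate is a correlation bound for parities of Gaussian signs that needs only a Frobenius-norm condition.

Several ingredients are borrowed. Hiding a moment-matching distribution by a rotation follows [14]. The code is Shamir's secret sharing scheme [25], and the link between secret sharing and polynomial lower bounds is developed in [5]. Codes were used to obtain robustness to *input* perturbations in [11]. The decoder is Didier's [15]. Deriving SQ and low-degree bounds from moments of pairwise correlations follows [7].

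## 2 Learning Stable Networks

We use the networks of [18], with labels in $\{\pm1\}$. Let $\Theta(z)=1$ for $z\ge0$ and $\Theta(z)=0$ otherwise. On a nonzero input $x\in\mathbb R^d$, the network computes
$$z_0=x,\qquad z_j=\Theta(V_jz_{j-1})\quad(1\le j\le H),\qquad f(x,w)=v\cdot z_H .$$
The vector $w\in\mathbb R^N$ lists all the weights. The hinge loss of a predictor $g$ under a distribution $\mathcal D$ is $\mathcal L(g)=\mathbb E_{\mathcal D}\max(1-yg(x),0)$. It bounds the classification error from above.

The following is the assumption in Equation 13 of [18].

**Definition 2.1.** A network $w_0$ is *$(L,\epsilon_0)$-stable* for $\mathcal D$ if $\|w_0\|<1-1/L$ and
$$\mathbb E_\Delta\,\mathcal L\big(f(\cdot,w_0+\Delta)\big)<\epsilon_0,$$
where $\Delta$ is uniform in the ball of radius $1/L$ in $\mathbb R^N$.

An SQ algorithm adaptively chooses functions $\phi(x,y)\in[-1,1]$. For each one, an oracle returns some value within the *tolerance* of $\mathbb E_{\mathcal D}\phi$.

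Exhaustive search is an SQ algorithm. Suppose $\epsilon_0,\epsilon\le1$, and clip all network outputs to $[-1,1]$, which cannot increase the loss. By Markov's inequality, an $\Omega(\epsilon L^{-N})$ fraction of the unit ball has loss at most $\epsilon_0+\epsilon/2$. Testing $O(L^N/\epsilon)$ random networks with tolerance $\epsilon/4$ thus finds one of loss at most $\epsilon_0+\epsilon$ with probability $0.99$. A single sample of size $O((N\log L+\log(2/\epsilon))/\epsilon^2)$ serves for all these tests.

Our main theorem says that far more precision hardly helps.

**Theorem 2.2.** *There is an absolute constant $A$ such that the following holds for all large $d$. There are an architecture with input dimension $d$ and $\mathrm{polylog}\,d$ hidden layers of width $d$, a family of distributions $\mathcal D_W$ with a random index $W$, and a distribution $\mathcal D_0$ whose label is an independent fair sign, with the properties below. Here $N$ is the number of weights, and*
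$$\tau=\exp(-\sqrt N/\log^AN),\qquad Q=\exp(N/\log^AN).$$

*(a) **Stability.** Under every $\mathcal D_W$ the label is a function of the input. For every $L\ge1+2/\log_2d$, there is an $(L,1/N)$-stable network for $\mathcal D_W$.*

*(b) **Queries.** Suppose an SQ algorithm makes at most $Q$ queries of tolerance at least $\tau$. For some valid oracle, its classifier has error at least $1/2-\tau$ on $\mathcal D_W$, with probability at least $1-1/Q$.*

*(c) **Kernels.** Fix at most $Q$ kernels, independently of $W$, each with $K(x,x)\le1$. With probability at least $1-1/Q$, every function $g$ in any of their Hilbert spaces satisfies $\mathcal L(g)\ge1-\tau\|g\|_K$ on $\mathcal D_W$.*

*(d) **Polynomials.** Let $p$ be a polynomial of total degree at most $N/\log^AN$ in $M\le1/\tau$ labeled examples. Then*
$$\big|\mathbb E_W\mathbb E_{\mathcal D_W^M}\,p-\mathbb E_{\mathcal D_0^M}\,p\big|\le\tau\sqrt{\mathrm{Var}_{\mathcal D_0^M}\,p}.$$

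Kernels are assumed to have measurable feature maps into separable Hilbert spaces. Section 3 proves part (a), and Section 4 proves the other parts.

## 3 A Hard Family of Stable Networks

We first fix the parameters. Let $a\ge3$ and $c_0\in(0,1]$ be the absolute constants of Lemmas 3.2 and 4.2 below. Put $\lambda=\log_2d$, and let $q=2^b$ be the largest power of two not exceeding $d/\lambda^{a+4}$. Set
$$k=(q-1)b,\qquad s=\Big\lfloor\frac{c_0q}{16b}\Big\rfloor,\qquad H=\lceil\lambda^a\rceil+2 .$$
The architecture has $H$ hidden layers of width $d$, so $N=Hd^2+d$.

**The code.** Using a basis over $\mathbb F_2$, write each element of $\mathbb F_q$ as $b$ signs. For a polynomial $P$ over $\mathbb F_q$ of degree less than $q-s$, list the $k$ signs of the values $P(\alpha)$, $\alpha\ne0$, followed by the first sign of $P(0)$. These words form a subgroup $\mathcal C\subset\{\pm1\}^{k+1}$ of size $q^{q-s}$. Its index is $2^r$, where
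$$r=(s-1)b+1\le c_0q/16. \tag{1}$$
The first $k$ coordinates determine $P$, and hence the last coordinate.

By interpolation, any $q-s$ coordinates of a random codeword are independent fair signs. So every nontrivial character that equals one on $\mathcal C$ involves more than $q-s$ coordinates. In particular, it involves at least $q/2$ of the first $k$.

**The distributions.** Under $\mathcal D_0$, let $x=(\xi,\sqrt d)$ with $\xi\sim\mathcal N(0,I_{d-1})$, and let $y$ be an independent fair sign. Let $W$ consist of the first $k$ rows of a Haar-random matrix in $SO(d-1)$. Define $\mathcal D_W$ by conditioning $\mathcal D_0$ on the event
$$(\mathrm{sign}(W\xi),\,y)\in\mathcal C .$$

The rows of $W$ are orthonormal, so this event has probability $2^{-r}$. Write $1+R_W$ for the density of $\mathcal D_W$ with respect to $\mathcal D_0$, and put $\chi_S(u)=\prod_{i\in S}\mathrm{sign}(u_i)$. Expanding the indicator of $\mathcal C$ in characters gives
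$$R_W(x,y)=\sum_{(S,j)}y^j\chi_S(W\xi). \tag{2}$$
The sum has $2^r-1$ terms, each with $j\in\{0,1\}$ and $|S|\ge q/2$.

**Theorem 3.1.** *For every $W$ there is a network $w_0$ with $\|w_0\|\le1/\lambda$ whose average hinge loss on $\mathcal D_W$, over any ball of radius at most one centered at $w_0$, is less than $1/N$.*

If $L\ge1+2/\lambda$, then $1-1/L>1/\lambda$. So this theorem implies Theorem 2.2(a).

*Proof.* Put $u=W\xi$, $\kappa=\sqrt{8\ln N/N}$ and $\theta=s/(12qb)$. Note that $\theta=\Omega(b^{-2})$. We will make the loss zero whenever the following three events hold.

1. At every neuron with incoming vector $z\ne0$, the perturbation of its weights changes the weighted sum by less than $\kappa\|z\|$.
2. $\|x\|\le3\sqrt d$.
3. Fewer than $s$ indices $i$ satisfy $|u_i|<2\theta$.

For the first event, $z$ depends only on $x$ and on the perturbations of earlier layers. Given all other blocks of $\Delta$, the block of the neuron itself is rotation invariant. Its inner product with $z/\|z\|$ is therefore distributed as a coordinate of that block. The spherical cap bound [1] shows that a coordinate of $\Delta$ has magnitude at least $\kappa$ with probability at most $2e^{-N\kappa^2/2}$. By a union bound, the first event fails with probability at most $2N^{-3}$.

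The conditioning that defines $\mathcal D_W$ involves only signs. It does not change the joint law of the $|u_i|$ and the component of $\xi$ orthogonal to the rows of $W$. Thus $\|\xi\|^2$ is still chi-squared, and the second event fails with probability at most $e^{-d}$. The count in the third event is binomial with mean at most $2\theta k\le s/6$, so that event fails with probability at most $2^{-s}$.

We now define $w_0$ and describe its behavior on these events. Weights that are not mentioned are zero.

*First layer.* For each row $W_i$ and each $\sigma\in\{\pm1\}$, use a neuron with weight vector
$$\frac{3\kappa\sqrt d}{\theta}\Big(\sigma W_i,\,-\frac{\theta}{\sqrt d}\Big).$$
Its unperturbed sum is $3\kappa\sqrt d\,(\sigma u_i/\theta-1)$, and the perturbation contributes less than $3\kappa\sqrt d$. It therefore fires if $\sigma u_i\ge2\theta$ and is silent if $\sigma u_i\le0$. The two neurons for index $i$ never report a wrong sign, and both are silent for fewer than $s$ indices. One more neuron, with weight $3\kappa$ on the last input coordinate, outputs the constant $1$.

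*Middle layers.* By Lemma 3.2 below, a layered circuit of NAND and copy gates recovers $y$ from these reports. It has at most $\lambda^a$ layers of at most $q\lambda^a$ gates each. Pad it with copies to $H-2$ layers, and carry the constant along. Implement a NAND gate by the sum $\kappa\sqrt d\,(3-2z'-2z'')$ and a copy by $\kappa\sqrt d\,(2z'-1)$.

These sums have magnitude at least $\kappa\sqrt d$. Every hidden vector has norm at most $\sqrt d$, whatever the unused neurons do. So every gate gives the right answer.

*Last layers.* The last hidden layer holds $q$ copies of the bit $[y=1]$ and $q$ copies of its negation. Give these the output weights $2/q$ and $-2/q$. Then $yf\ge2-\kappa\sqrt d\ge1$, and the loss is zero.

Outside the three events the loss is at most $1+2\sqrt d$. The average loss is thus at most
$$(2N^{-3}+e^{-d}+2^{-s})(1+2\sqrt d)<1/N .$$
Finally, summing the squared weights of the first layer, the other hidden layers and the output gives
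$$\|w_0\|^2=O\big(\kappa^2d\,k\,\theta^{-2}\big)+O\big(\kappa^2d\,Hq\lambda^a\big)+8/q=O(\lambda^{-3}),$$
because $\kappa^2d=O(\lambda/(Hd))$. This is at most $\lambda^{-2}$ for large $d$. □

It remains to supply the decoder. We check that the algorithm of Didier [15] has small width and depth.

**Lemma 3.2.** *There is an absolute constant $a\ge3$ such that the following holds for all large $q=2^b$ and all $1\le s\le q/2$. Some layered circuit of NAND and copy gates, with at most $b^a$ layers of at most $qb^a$ gates, recovers the last coordinate of any word of $\mathcal C$ from its first $k$ coordinates, provided fewer than $s$ of them are marked as erased.*

*Proof.* Let $E$ be the set of $\alpha\ne0$ for which some sign of $P(\alpha)$ is erased, and put $\Lambda(X)=\prod_{\beta\in E}(X+\beta)$. The polynomial $P\Lambda$ has degree at most $q-2$, so its values over $\mathbb F_q$ sum to zero. Hence
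$$P(0)=\Lambda(0)^{-1}\sum_{\alpha\notin E\cup\{0\}}P(\alpha)\Lambda(\alpha). \tag{3}$$

Let $\mathrm{Log}$ be the discrete logarithm to a generator $\omega$ of $\mathbb F_q^*$, with $\mathrm{Log}\,0=0$. For $\alpha\notin E$,
$$\Lambda(\alpha)=\omega^{n(\alpha)},\qquad n(\alpha)=\sum_\beta\mathbf 1_E(\beta)\,\mathrm{Log}(\alpha+\beta).$$
The function $n$ is an integer convolution over $\mathbb F_2^b$. To compute it, apply the fast Walsh–Hadamard transform to $\mathbf 1_E$, multiply pointwise by the precomputed transform of $\mathrm{Log}$, transform again, and divide by $q$. Each transform takes $b$ rounds of $q$ additions and subtractions, and all integers have $O(b)$ bits. Then evaluate (3), using repeated squaring for the powers and the inverse, and a binary tree for the sum.

Altogether there are $O(b)$ rounds. Each performs $O(q)$ operations on $O(b)$-bit words, counting those that carry data forward. Each operation has a circuit of size $b^{O(1)}$, and hence a layered circuit of width and depth $b^{O(1)}$. □

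## 4 Lower Bounds

All three lower bounds follow from one estimate. In this section, inner products of functions are taken in $L^2(\mathcal D_0)$.

### 4.1 Correlation Bound

For independent $W$ and $W'$, put $\rho=\langle R_W,R_{W'}\rangle$. Let $\tau_0=e^{-c_0q/32}$.

**Theorem 4.1.** *There is an even integer $t_0=\Omega(d)$ such that $\mathbb E|\rho|^t\le2\tau_0^{4t}$ for all $1\le t\le t_0$.*

*Proof.* We use concentration on $SO(n)$: a function that is 1-Lipschitz in the Frobenius norm exceeds its mean by $\delta$ with probability at most $e^{-c(n-2)\delta^2}$, for an absolute $c>0$ [22, Theorem 5.17].

For fixed $W'$, the function $\|WW'^\top\|_F$ is 1-Lipschitz. Its mean square is $k^2/(d-1)\le q/16$. Hence, for an absolute $c_1>0$,
$$\Pr\big[\|WW'^\top\|_F^2>q/4\big]\le e^{-c_1qd}.$$

Suppose $\|WW'^\top\|_F^2\le q/4$, and let $S,S'$ be sets occurring in (2). The cross-covariance of $(W\xi)_S$ and $W'\xi$ is a submatrix of $WW'^\top$, so its squared Frobenius norm is at most $q/4\le|S|/2$. Lemma 4.2 below and Cauchy–Schwarz give
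$$|\mathbb E\,\chi_S(W\xi)\chi_{S'}(W'\xi)|\le e^{-c_0|S|/2}\le e^{-c_0q/4}.$$
By (1) and (2), it follows that $|\rho|\le4^re^{-c_0q/4}\le\tau_0^4$.

For every pair $W,W'$ we also have $|\rho|\le2^r-1\le e^q$. Take $t_0=2\lfloor c_1d/4\rfloor$. For $t\le t_0$,
$$\mathbb E|\rho|^t\le\tau_0^{4t}+e^{qt-c_1qd}\le\tau_0^{4t}+e^{-qt}\le2\tau_0^{4t}.\qquad\square$$

The failure probability $e^{-c_1qd}$ is the source of the large query bound. It is available because the next lemma tolerates many perfectly correlated directions. A condition on the operator norm could be violated by aligning a single direction, which is far more likely.

**Lemma 4.2.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $u\in\mathbb R^n$ and $v$ be jointly Gaussian vectors, each of them standard, with $\|\mathbb E\,uv^\top\|_F^2\le n/2$. Then*
$$\mathbb E\Big(\mathbb E\big[\chi_{[n]}(u)\,\big|\,v\big]\Big)^2\le e^{-c_0n}.$$

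*Proof.* Let $u'$ be a conditionally independent copy of $u$ given $v$. The quantity to be bounded equals $\mathbb E\prod_i\mathrm{sign}(u_iu_i')$. With $B=\mathbb E\,uv^\top$, the matrix $\Sigma=\mathbb E\,uu'^\top=BB^\top$ satisfies $0\preceq\Sigma\preceq I$ and $\mathrm{tr}\,\Sigma\le n/2$.

The vectors $u^\pm=(u\pm u')/\sqrt2$ are independent, with covariances $I\pm\Sigma$. Also,
$$\mathrm{sign}(u_iu_i')=\mathrm{sign}(|u_i^+|-|u_i^-|).$$
Write $u^+=\zeta+h$, where $\zeta\sim\mathcal N(0,I)$, $h\sim\mathcal N(0,\Sigma)$ and $u^-$ are independent. Averaging over the independent coordinates of $\zeta$ turns our quantity into $\mathbb E\prod_iF(h_i,u_i^-)$, where
$$F(\alpha,\beta)=1-2\Pr\big[|\zeta_1+\alpha|<|\beta|\big].$$

The function $F$ is $2/\sqrt{2\pi}$-Lipschitz in $\alpha$ and $4/\sqrt{2\pi}$-Lipschitz in $\beta$. Thus $G=1-|F|$ is 2-Lipschitz. It takes values in $[0,1]$ and is positive when $\beta\ne0$. With $Z=\sum_iG(h_i,u_i^-)$, we have
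$$\Big|\prod_iF(h_i,u_i^-)\Big|\le e^{-Z}.$$

The mean of $G(h_i,u_i^-)$ is a continuous function of $\Sigma_{ii}$ alone, and it is positive on $[0,3/4]$. At least $n/3$ indices have $\Sigma_{ii}\le3/4$. Hence $\mathbb EZ\ge\mu n$ for an absolute $\mu\in(0,1]$.

The covariance of $(h,u^-)$ is at most the identity, so $Z$ is a $2\sqrt n$-Lipschitz function of a standard Gaussian vector. Gaussian concentration [6, Theorem 5.5] then gives $\mathbb Ee^{-\nu(Z-\mathbb EZ)}\le e^{2\nu^2n}$ for every $\nu$. Taking $\nu=\mu/4$ and using $Z\ge0$,
$$\mathbb Ee^{-Z}\le\mathbb Ee^{-\nu Z}\le e^{-\mu^2n/8}.\qquad\square$$

We can now fix the constant in Theorem 2.2. We have $q=\Omega(\sqrt N/\lambda^{3a/2+4})$ and $qd=\Omega(N/\lambda^{2a+4})$. With $A=2a+5$ and $d$ large,
$$\tau_0\le\tau,\qquad\sqrt2\,\tau_0^{t_0}\le Q^{-3},\qquad t_0q/2\ge N/\log^AN. \tag{4}$$

### 4.2 Query and Kernel Bounds

**Lemma 4.3.** *Let $\phi(x,y)$ take values in the unit ball of a separable Hilbert space. Then*
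$$\Pr_W\big[\|\mathbb E_{\mathcal D_W}\phi-\mathbb E_{\mathcal D_0}\phi\|>\tau\big]\le Q^{-3}.$$

*Proof.* Let $\phi_j$ be the coordinates of $\phi$, so that $\sum_j\|\phi_j\|^2\le1$. Put $t=t_0$. By Cauchy–Schwarz and Theorem 4.1,
$$\mathbb E_W\langle\phi_j,R_W\rangle^t=\big\langle\phi_j^{\otimes t},\mathbb E_WR_W^{\otimes t}\big\rangle\le\|\phi_j\|^t(\mathbb E\rho^t)^{1/2}\le\sqrt2\,\|\phi_j\|^t\tau_0^{2t}.$$
The squared norm in the statement is $Y=\sum_j\langle\phi_j,R_W\rangle^2$. The triangle inequality in $L^{t/2}$ gives $\mathbb EY^{t/2}\le\sqrt2\,\tau_0^{2t}$. Therefore $\Pr[Y>\tau_0^2]\le\sqrt2\,\tau_0^t$, and (4) completes the proof. □

*Proof of Theorem 2.2(b).* Let the oracle answer $\mathbb E_{\mathcal D_0}\phi$ whenever that answer is valid. Fix the coins of the algorithm, and run it with these answers throughout. This determines at most $Q$ queries and a classifier $h$ with values in $\{\pm1\}$, none of which depends on $W$.

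Apply Lemma 4.3 to these queries and to $yh(x)$. Except with probability $(Q+1)Q^{-3}\le1/Q$, all the answers are valid for $\mathcal D_W$, and $\mathbb E_{\mathcal D_W}[yh(x)]\le\tau$. In that case the algorithm outputs $h$, whose error is at least $(1-\tau)/2$. □

*Proof of Theorem 2.2(c).* For each kernel, with feature map $\psi$, apply Lemma 4.3 to $y\psi(x)$. This has mean zero under $\mathcal D_0$. With probability at least $1-Q^{-2}$, all the kernels satisfy $\|\mathbb E_{\mathcal D_W}y\psi(x)\|\le\tau$. Then
$$\mathcal L(g)\ge1-\mathbb E_{\mathcal D_W}[yg(x)]\ge1-\tau\|g\|_K.\qquad\square$$

### 4.3 Degree Bound

*Proof of Theorem 2.2(d).* For $I\subseteq[M]$, put $\Gamma_I=\mathbb E_W\prod_{i\in I}R_W(x^i,y^i)$. The difference of expectations in the statement is $\sum_{I\ne\emptyset}\langle p,\Gamma_I\rangle$. Every $R_W$ has mean zero, so the functions $\Gamma_I$ are mutually orthogonal. Moreover, $\|\Gamma_I\|^2=\mathbb E\rho^{|I|}$.

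Each $R_W$ is orthogonal to all polynomials of degree less than $q/2$. To see this, use orthonormal coordinates that extend the rows of $W$. A monomial of such a degree omits a coordinate from each set $S$ in (2), and integrating over that coordinate gives zero.

If $|I|>t_0$, then by (4) every monomial of $p$ has degree less than $q/2$ in some example indexed by $I$. So $\langle p,\Gamma_I\rangle=0$. The sum of the remaining $\Gamma_I$, $I\neq\emptyset$, has mean zero and squared norm at most
$$\sum_{t=1}^{t_0}2M^t\tau_0^{4t}\le2\sum_{t\ge1}\tau^{3t}\le\tau^2 .$$
Cauchy–Schwarz completes the proof. □

## 5 A Matching Generalization Bound

We now show that the threshold $\sqrt N$ is in the right place. The networks are invariant under positive scaling of the input, so we normalize to $\|x\|=1$. We use the kernel
$$K(x,x')=\frac14+\frac1{2\pi}\arcsin\frac{1+x\cdot x'}2. \tag{5}$$
This is the one-hidden-layer kernel of [9, 18], applied to the input $(x,1)$.

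Bounding a kernel norm through a power series follows [23]. Approximating smoothed functions by polynomials is the approach of [8, 21]. The degree bound of [8] for bounded inputs is quadratic in the ratio of signal to noise, which here is about $L\sqrt N$. We obtain a linear dependence by truncating the Fourier transform of the square root of the noise density. A similar saving appears in the quantum estimation of many expectations [19].

**Theorem 5.1.** *Let $d\ge4$ and $\epsilon,\delta\in(0,1)$. Suppose $\mathcal D$ has an $(L,\epsilon_0)$-stable network with $N$ weights, of any depth. Given $e^{O(L\sqrt N/\epsilon)}\log(2/\delta)$ samples, a norm-constrained SVM with kernel (5) has hinge loss at most $\epsilon_0+\epsilon$ with probability at least $1-\delta$. An SQ algorithm attains the same loss with $d^{O(L\sqrt N/\epsilon)}$ queries of tolerance $d^{-O(L\sqrt N/\epsilon)}$.*

*Proof.* Let $g_0(x)$ be the mean over $\Delta$ of $f(x,w_0+\Delta)$ clipped to $[-1,1]$. By Jensen's inequality, $\mathcal L(g_0)<\epsilon_0$. Put $T=4L\sqrt N/\epsilon$. Lemma 5.2 below gives a function
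$$g_1(x)=\sum_{j\ge0}\langle G_j,x^{\otimes j}\rangle,\qquad\|G_j\|_F\le\frac{(2T)^j}{j!}, \tag{6}$$
with $|g_0-g_1|\le\epsilon/2$ on the unit sphere.

Write $K(x,x')=\sum_j\gamma_j(x\cdot x')^j$. The Taylor coefficients of $\arcsin$ are nonnegative, and the one of odd order $l$ is at least $l^{-2}$. Using the odd $l\in\{j,j+1\}$ gives $\gamma_j\ge8^{-j}/(4\pi)$. Therefore
$$\|g_1\|_K^2\le\sum_j\|G_j\|_F^2/\gamma_j\le4\pi e^{12T}.$$
When $K(x,x)\le1$, minimizing the empirical hinge loss over a ball of radius $B\ge1$ has excess loss $O(B\sqrt{\log(2/\delta)/M})$ with probability $1-\delta$ [2]. This proves the first claim.

For the second claim, truncate (6) at degree $\lceil4eT\rceil$. This changes it by at most $\epsilon/4$. The result is linear in $d^{O(T)}$ bounded features, with coefficient norm at most $e^{2T}$. Projected subgradient descent minimizes the hinge loss over this ball to accuracy $\epsilon/4$ in $d^{O(T)}$ steps. It tolerates an error of $d^{-O(T)}$ in each coordinate of the subgradient, and each coordinate is a statistical query (see [16]). □

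**Lemma 5.2.** *Some function of the form (6) is within $\epsilon/2$ of $g_0$ on the unit sphere.*

*Proof.* Let the first layer have $N_1$ neurons. Put $m=N_1(d-1)\ge3$ and $n=N-m$. Split $\Delta$ into its first-layer matrix $\Delta_1$ and the rest, $\Delta'$.

For a unit vector $x$, the pair $(\Delta_1x,\Delta')$ lists $n$ orthonormal coordinates of $\Delta$. Its density is therefore $p(z)\propto(1-L^2\|z\|^2)_+^{m/2}$, whatever $x$ is. Define $Ux=(V_1x,0)\in\mathbb R^n$, where $V_1$ is the first layer of $w_0$. Then $\|U\|_F\le1$, and
$$g_0(x)=\int h(z)\,p(z-Ux)\,dz$$
for a function $h$ with $|h|\le1$ that does not depend on $x$.

Under $p$, the variable $\beta=L^2\|z\|^2$ has law $\mathrm{Beta}(n/2,m/2+1)$. Thus
$$\int\|\nabla\sqrt p\,\|^2=\frac{m^2L^2}4\,\mathbb E\frac{\beta}{(1-\beta)^2}=\frac{m^2L^2}{4}\cdot\frac{nN}{m(m-2)}\le nL^2N .$$
Let $\psi$ be the unitary Fourier transform of $\sqrt p$. It is radial and has norm one, so Plancherel's identity gives
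$$\int\|U^\top\omega\|^2|\psi(\omega)|^2\,d\omega\le L^2N .$$
Let $\eta$ equal $\psi$ where $\|U^\top\omega\|\le T$, and zero elsewhere. Then $\|\psi-\eta\|\le L\sqrt N/T=\epsilon/4$.

In the Fourier domain, multiplication by $h$ becomes a self-adjoint operator $\mathsf H$ of norm at most one. With $e_x(\omega)=\exp(-\mathrm i\,x\cdot U^\top\omega)$, we have $g_0(x)=\langle e_x\psi,\mathsf He_x\psi\rangle$. Define
$$g_1(x)=\langle e_x\eta,\mathsf He_x\eta\rangle .$$
This function is real, and $|g_0-g_1|\le2\|\psi-\eta\|\le\epsilon/2$.

Now expand both exponentials. Put $\zeta=U^\top\omega$, and let $\zeta_I$ be the product of the coordinates of $\zeta$ listed in a tuple $I$. Up to a phase and the factor $1/(i!\,l!)$, the term of orders $(i,l)$ is given by the tensor with entries $\langle\zeta_I\eta,\mathsf H\zeta_J\eta\rangle$, for $I\in[d]^i$ and $J\in[d]^l$. Its squared Frobenius norm is at most
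$$\sum_I\|\zeta_I\eta\|^2\sum_J\|\zeta_J\eta\|^2\le T^{2(i+l)}.$$
Summing over $i+l=j$ and taking real parts gives (6). □

## 6 Discussion

For fixed stability radius and accuracy, the sample bound $L^N$ of [18] can be lowered to $\exp(O(\sqrt N))$. Within the SQ model, it cannot be lowered appreciably further without raising the exponent of the search from about $\sqrt N$ back to about $N$.

Theorem 2.2(c) also limits methods that sample some weights, independently of the data, and integrate over the others. One may generate $\exp(N/\log^AN)$ such kernels and select among them after seeing the data. On our family, each of them still needs norm $\exp(\tilde\Omega(\sqrt N))$ to reach hinge loss $1/2$.

The lower bounds concern statistical queries, low-degree tests and kernel norms. They do not rule out arbitrary algorithms. The construction also uses polylogarithmic depth and an input distribution that depends on the target, and we do not know whether either is necessary. Finally, when $L$ grows polynomially with $N$, our results place the exponent of the threshold only between $\sqrt N$ and $L\sqrt N$, up to logarithmic factors.
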